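# The Cost of Few Random Inputs in ReLU Networks that Generate Trees within a Given Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghafoor and Akutsu designed ReLU networks of size $O(n^3)$ that turn $7d$ random numbers into trees within edit distance $d$ of a given ordered tree with $n$ edges. We ask how large such a network must be if it receives only $k\le d$ random numbers. Fix the alphabet, and consider layered networks of arbitrary depth with arbitrary real weights. When the tree is supplied as an input, we prove that the minimum number of neurons is
$$\Theta\big((n+d)\log(2d/k)\big)$$
for all $n$, $d$ and $k\le d/\log 2d$. In particular, a single random number requires and suffices with $\Theta((n+d)\log 2d)$ neurons. If $d=\Omega(n)$, the formula holds for every $k\le d$, even for a network tailored to any one tree. The lower bounds follow from a general inequality: a network with a layer of width $k$ needs $\Omega(R\log(R/k))$ neurons to produce $2^R$ strings over a fixed alphabet. We also show that, for $d\le n^{1-\varepsilon}$, the minimum depth at polynomial size is $\Theta(d/k)$.

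**Keywords:** generative networks; ReLU function; tree edit distance; latent dimension; lower bounds; Euler string

## 1 Introduction

A generative network maps a short random vector to a much larger object. One real number can carry any finite amount of information, so the length of this vector does not by itself limit what can be generated. The network must, however, spend neurons to take the information apart. We determine this cost for the generation of similar trees.

The usual way to limit the power of a ReLU network is to count its affine pieces [1]. Bailey and Telgarsky [2] used this method to study the trade-off between size and noise dimension. They showed that $k$ inputs, $L$ layers and $s$ nodes give at most $(es/(kL)+e)^{kL}$ pieces, and obtained matching bounds for approximating the uniform distribution on a cube of fixed dimension. When depth is unrestricted, this count yields only $s=\Omega(R)$ for a network with $2^R$ discrete outputs. Montúfar [3] and Serra et al. [4] observed that a narrow hidden layer limits the pieces created by all later layers. For Boolean circuits, Harper [5] used the layered structure to prove an $n\log n$ lower bound.

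Ghafoor and Akutsu constructed constant-depth ReLU generators for similar strings [6], trees [7] and graphs [8]. Their tree network works on Euler strings, uses $7d$ random inputs and has size $O(n^3)$. It does not insert a vertex as a child of another inserted vertex. No lower bound is given in [7], and the number of random inputs is not treated as a resource.

We study the size and depth needed with $k\le d$ random inputs, allowing all insertions. With $N=n+d$, our size bounds are as follows, up to constant factors.

| Source tree | Lower bound | Upper bound | Bounds match if |
|---|---|---|---|
| Built into the network | $n+d\log\frac{2N}{d}\log\frac{2d}{k}$ | as in the next row | $d=\Omega(n)$ |
| Given as an input | $N\log\frac{2d}{k}$ | $N\log\frac{2d}{k}+N\min\{\log\log 4d,\ \log\frac{2N}{d}\}$ | $k\le d/\log 2d$ or $d=\Omega(n)$ |

The lower bounds can exceed both the output length and the logarithm of the number of outputs by an unbounded factor. We know of no earlier bound of this kind for generators of unrestricted depth. The new step is to apply the bottleneck effect of [3, 4] at every possible width and to integrate the resulting inequalities.

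The constructions perform all edits on packed strings with $O(N)$ neurons, so that only the final unpacking has superlinear cost. They use several known tools: digit extraction [9], stacks stored as numbers [10], parallel lookup through sorting networks [11], and the device from proof systems of returning a default output when a guessed certificate fails [12].

Section 2 fixes the model, and Section 3 proves the general inequality and two auxiliary constructions. Sections 4 and 5 treat built-in trees and input trees, respectively. Section 6 lists what remains open. The proofs of Theorems 2–6 are in the Appendix.

## 2 Preliminaries

Trees are rooted and ordered, with labels from $\Sigma=\{1,\dots,m\}$. The integer $m\ge1$ is fixed, and implied constants may depend on it. Throughout, $n,d\ge1$, $\log$ has base 2, and
$$N=n+d,\qquad M=2N,\qquad q=2m+1.$$

The Euler string $E(T)$ is produced by a depth-first traversal. For each non-root vertex with label $a$, it has an *inward* entry $a$ when the vertex is entered and an *outward* entry $a+m$ when it is left. Output strings are padded on the right with zeros to length $M$.

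For a string over $\{0,\dots,2m\}$, the *height* $h_i$ is the number of inward entries minus the number of outward entries among the first $i$ entries. Positions $p<p'$ are *matched* if
$$h_{p'}=h_{p-1}\quad\text{and}\quad h_i>h_{p-1}\ \text{ for } p\le i<p'. \tag{1}$$
The matched pairs of $E(T)$ correspond to the non-root vertices. A substitution relabels a matched pair, a deletion removes one, and an insertion is the inverse of a deletion. As in [7], the root is never edited.

Let $\mathcal B_d(T)$ be the set of Euler strings of the trees reachable from $T$ by at most $d$ edits. By Tai's description of edit distance through mappings [13], a shortest edit sequence may be taken to consist of substitutions and deletions at distinct vertices of $T$, followed by insertions.

Let $\sigma(z)=\max(z,0)$. A *network* is a map
$$A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,$$
where the $A_i$ are affine and $L\ge1$ is the *depth*. Its input width is $w_0$, its hidden widths are $w_1,\dots,w_L$, and its *size* is $s=w_1+\cdots+w_L$. Connections do not skip layers.

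Our constructions use the identities
$$z=\sigma(z)-\sigma(-z),\qquad |z|=\sigma(z)+\sigma(-z),$$
$$[z\ge1]=\sigma(z)-\sigma(z-1)\qquad(z\in\mathbb Z),$$
$$\phi z=\sigma(z-C(1-\phi))-\sigma(-z-C(1-\phi))\qquad(\phi\in\{0,1\},\ |z|\le C).$$
Only finitely many inputs will matter, so a large enough $C$ can be chosen layer by layer. Thus integer comparisons, Boolean operations and selections take constant size. Affine maps need no neurons, and carrying a number forward takes two neurons per layer.

A *word* of $b$ digits in base $\beta$ is the integer $z=\sum_{i=1}^b z_i\beta^{b-i}$. Its leading digit is
$$z_1=\sum_{a=1}^{\beta-1}[z\ge a\beta^{b-1}]. \tag{2}$$
This digit is removed by $z\mapsto\beta(z-z_1\beta^{b-1})$ and appended to another number $y$ by $y\mapsto\beta y+z_1$. A *scan* reads a constant number of words digit by digit, updating a constant number of integer registers with the operations above. It has width $O(\beta)$ and depth $O(b)$.

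## 3 Recovery of Strings from Narrow Layers by ReLU Network

We first bound the number of strings that can be produced from a layer of given width. Put $\Phi(w,k)=\sum_{j\le k}\binom wj$. For real $r>0$ with $k\le r\le w$,
$$\Phi(w,k)\le (w/r)^r\sum_j\binom wj(r/w)^j\le(ew/r)^r. \tag{3}$$
The following lemma is the standard count of affine pieces.

**Lemma 1.** *A network with $k$ inputs and hidden widths $w_1,\dots,w_L$ has at most $q^k\prod_i\Phi(w_i,k)$ points of $\{0,\dots,q-1\}^M$ in its range. This also holds for an affine map, with the empty product.*

*Proof.* Fix which neurons of the first $i-1$ hidden layers are positive. The arguments of the neurons in layer $i$ are then $w_i$ affine functions on $\mathbb R^k$. Choose one point for each positive/non-positive pattern of these functions, and subtract a sufficiently small positive constant from every function. The chosen points now lie in distinct open cells of an arrangement of at most $w_i$ hyperplanes. Hence there are at most $\Phi(w_i,k)$ patterns.

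Once the patterns of all layers are fixed, the output lies in an affine subspace of dimension at most $k$. Some set of at most $k$ coordinates determines a point of this subspace, so it contains at most $q^k$ of the strings. ∎

**Theorem 1.** *Let $q\ge3$ and $R>0$. Suppose that the range of a network of size $s$ contains at least $q^R$ points of $\{0,\dots,q-1\}^M$, and that the input layer or some hidden layer has width $w$. Then*
$$s\ge R\qquad\text{and}\qquad s\ge\frac R4\ln\frac{eR}{w}.$$

*Proof.* Applying Lemma 1 to $A_{L+1}$ gives $s\ge w_L\ge R$. This proves both claims if $w\ge R$, so assume $w<R$.

For a real $r\in[w,R]$, let $j\in\{0,\dots,L\}$ be the largest index with $w_j\le r$. The part of the network after layer $j$ has $w_j$ inputs, and its range contains the range of the whole network. All its hidden layers are wider than $r$. Lemma 1 and (3) give
$$(R-r)\ln q\le r\sum_{i\ge1:\ w_i>r}\ln\frac{ew_i}{r}.$$
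Divide by $r$, use $\ln q>1$, and integrate over $[w,R]$:
$$R\ln\frac Rw-R+w\ \le\ \sum_{i=1}^L\int_0^{w_i}\ln\frac{ew_i}{r}\,dr\ =\ 2s.$$
Adding $2R\le2s$ completes the proof. ∎

**Lemma 2.** *In a fixed base, a network of size $O(b\log 2b)$ maps a word of $b$ digits to its digits.*

*Proof.* By adding leading zeros, assume that $b$ is a power of two. One scan splits the word into two halves with $O(b)$ neurons. Two copies of the network for $b/2$ then run side by side. The size satisfies $S(b)=2S(b/2)+O(b)$. ∎

**Example 1.** Consider networks with $k\le n$ inputs whose range contains $\{0,1\}^n$. Theorem 1, with $q=3$ and $R=n/\log 3$, gives size $\Omega(n\log(2n/k))$. Applying Lemma 2 to $k$ words of $\lceil n/k\rceil$ bits attains this bound.

Packed strings will be edited with the following operation. A *lookup* receives $K$ records, each with an integer key and an integer value, and $J$ integer queries. For each query $\alpha$, it returns the sum of the values whose keys are at most $\alpha$. Two queries give the sum over an interval of keys.

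**Lemma 3.** *A lookup on bounded integers can be performed with width $O(K+J)$ and depth $O(\log(2\min\{K,J\}))$. It can also be performed with width $O(KJ)$ and constant depth.*

*Proof.* For the second claim, compare every key with every query.

For the first, suppose $K=J$. Give a record with key $\kappa$ the sorting key $2\kappa$. Give a query $\alpha$ the sorting key $2\alpha+1$ and the value 0. Sort all items, take prefix sums of the values, and sort again by original index. By [11], a comparator network of depth $O(\log 2K)$ sorts $2K$ items, and each comparator takes constant size.

If $K\ne J$, divide the longer list into groups of the length of the shorter one, padding the last group with dummies. Give each group a copy of the shorter list. If the records were divided, add the answers of the groups. ∎

## 4 TE$_{d,k}$-generative ReLU

Let $T$ have $n$ edges. A *TE$_{d,k}$-generative ReLU* for $T$ is a network $F$ with $k$ inputs, together with a finite box
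$$X=\prod_{i=1}^k\{0,\dots,X_i-1\},$$
such that $F(X)=\mathcal B_d(T)$. After rescaling, the inputs lie on finite grids in $[0,1)$, as in [7]. Our lower bounds use only $F(\mathbb R^k)\supseteq\mathcal B_d(T)$. They therefore also apply to networks that sometimes output invalid strings.

**Lemma 4.** *Every tree $T$ with $n$ edges satisfies $|\mathcal B_d(T)|\ge(2N/d)^{d/2}$.*

*Proof.* Distribute $d$ new leaves with label 1 among the $n+1$ vertices, placing them before the existing children. The degree of the root in the result shows how many leaves it received, and so identifies its original children. Continuing downward recovers the whole distribution. This gives $\binom Nd\ge(N/d)^d$ distinct trees.

Alternatively, attach any ordered forest with $j\le d$ vertices before the first child of the root. For $j\ge1$, the number of such forests is at least the Catalan number $C_j\ge2^{j-1}$. This gives at least $2^d$ trees in total. Take the geometric mean of the two bounds. ∎

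For $d\le n$ the first family alone suffices. In that range, Lemma 4 also holds for the restricted insertions of [7].

**Theorem 2.** *Let $1\le k\le d$ and let $T$ be any tree with $n$ edges. Every TE$_{d,k}$-generative ReLU for $T$ of size $s$ and depth $L$ satisfies*
$$s=\Omega\Big(n+d\log\frac{2N}{d}\log\frac{2d}{k}\Big)
\qquad\text{and}\qquad
kL\ln(q(s+1))\ge\frac d2\ln\frac{2N}{d}.$$

## 5 UE$_{d,k}$-generative ReLU

A *UE$_{d,k}$-generative ReLU*, or universal generator, has $2n$ inputs for an Euler string and $k$ random inputs from a box $X$. It must satisfy $F(E(T),X)=\mathcal B_d(T)$ for every tree $T$ with $n$ edges. Fixing $T$ gives a TE$_{d,k}$-generative ReLU of the same size and depth.

A universal generator with few random inputs must be deep or large. If it is deep and small, it has a narrow layer, and the entire tree must pass through that layer. This gives a stronger bound than Theorem 2 when $d$ is much smaller than $n$.

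**Theorem 3.** *For $1\le k\le d$, every UE$_{d,k}$-generative ReLU has size $\Omega(N\log(2d/k))$.*

We give three constructions. The first is intended for large $d$, the second for arbitrary $d$, and the third for small depth.

**Theorem 4.** *For $1\le k\le d$, there is a UE$_{d,k}$-generative ReLU of size $O(N\log(2N/k))$.*

**Theorem 5.** *For $1\le k\le d$, there is a UE$_{d,k}$-generative ReLU of size $O(N\log(2d/k)+N\log\log 4d)$.*

**Theorem 6.** *For $1\le k\le d$, there is a UE$_{d,k}$-generative ReLU of size $O(Nd)$ and depth $O(d/k)$.*

**Corollary 1.** *Fix $\varepsilon>0$ and $\kappa\ge2$, and let $1\le k\le d$.*

1. *If $k\le d/\log 2d$, and in particular if $k=1$, the minimum size of a UE$_{d,k}$-generative ReLU is $\Theta(N\log(2d/k))$.*
2. *If $d\ge\varepsilon n$, the minimum size is $\Theta(N\log(2d/k))$, both for universal generators and for each individual tree. Linear size is then possible exactly when $k=\Omega(d)$.*
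3. *If $d\le n^{1-\varepsilon}$ and $n$ is large, the minimum depth of a generator of size at most $n^\kappa$ is $\Theta(d/k)$, in both models.*

*Proof.* In case 1 we have $\log\log4d\le\log(2d/k)$, so Theorems 3 and 5 match. Case 2 follows from Theorems 2 and 4, and case 3 from Theorems 2 and 6. ∎

In the range of case 3, the $7d$ random inputs of [7] are therefore optimal up to a constant factor for constant depth and polynomial size.

## 6 Conclusion

With $k\le d/\log 2d$ random inputs, a universal generator of similar trees has optimal size $\Theta((n+d)\log(2d/k))$. The lower bounds do not depend on exact outputs. If the outputs need only round to Euler strings, one further layer of $O(N)$ neurons makes them exact on any finite set of inputs. The size bounds then lose only an additive $O(N)$.

Two gaps remain when $d=o(n)$. For universal generators with $k>d/\log 2d$, our bounds differ by a factor of at most $O(\log\log4d)$. For a built-in tree, they differ by a factor of at most $O(\log 2d)$.

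The size lower bounds rely on the absence of skip connections. The constructions use large weights and return $T$ itself on many inputs, so their output distributions are far from uniform. We have not implemented them.

## 7 Appendix

### Proofs and Examples

**Proof of Theorem 2.** By Lemma 4, Theorem 1 applies with $w=k$ and $R=\frac d2\log_q(2N/d)$. We have $R\ge cd$, where $c=1/(2\log q)<1$. Hence
$$4s\ge R\ln(ed/k)-R\ln(1/c).$$
Since $R\le s$, it follows that $s=\Omega(R\log(2d/k))$.

For each of the $n$ outward entries of $E(T)$, insert a leaf immediately before that entry. The resulting strings first differ from $E(T)$ at $n$ distinct positions. Thus $\mathcal B_d(T)$ has affine dimension at least $n$, and $s\ge w_L\ge n$.

Finally, $\Phi(w_i,k)\le(s+1)^k$, so Lemma 1 gives $|\mathcal B_d(T)|\le q^k(s+1)^{kL}$. The depth inequality follows from Lemma 4. ∎

**Proof of Theorem 3.** Let the network have size $s=\lambda N$ and depth $L$. Put $\rho=N/d\ge1$ and $\theta=kL/d$.

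*Step 1. Bound the depth from below.* Fix any input tree, which leaves a network with $k$ inputs. By (3),
$$\Phi(w_i,k)\le\Phi(w_i+k,k)\le(e(1+w_i/k))^k.$$
Lemmas 1 and 4 and the concavity of the logarithm give
$$\frac d2\ln(2\rho)\le k\ln q+kL\ln\Big(e\Big(1+\frac s{kL}\Big)\Big).$$
Therefore
$$\tfrac12\ln(2\rho)\le\theta\ln\big(eq(1+\lambda\rho/\theta)\big).$$
Suppose $\theta\le1/2$. Using $\rho/\theta\ge1$ and $\ln z\le\sqrt z$, the right side is at most
$$\theta\ln\rho+\theta\ln\frac{eq(1+\lambda)}{\theta}\le\tfrac12\ln\rho+\sqrt{eq(1+\lambda)\theta}.$$
Since $4e/(\ln2)^2<23$, we obtain
$$\theta\ge\frac1{23q(1+\lambda)}.$$
This also holds if $\theta>1/2$.

*Step 2. Find a narrow layer.* Some hidden layer has width
$$w\le\frac sL=\frac{\lambda Nk}{\theta d}\le23q\lambda(1+\lambda)\frac{Nk}{d}. \tag{4}$$

*Step 3. Let the tree vary.* Every tree with $N$ edges arises from some tree with $n$ edges by $d$ insertions. The range of the full network thus contains at least $2^{N-1}\ge2^{N/2}$ strings. Apply Theorem 1 to the layer in (4), with $R=cN$ and $c=1/(2\log q)$. It gives $\lambda\ge c$ and $\ln(ecN/w)\le4\lambda/c$. By (4),
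$$\ln\frac{ed}{k}\le\frac{4\lambda}{c}+\ln\frac{23q\lambda(1+\lambda)}{c}=O(\lambda),$$
where the last step uses $\lambda\ge c$. ∎

**Proof of Theorem 4.** We describe a nondeterministic stack machine and simulate $\Theta(k)$ segments of its run in parallel.

*Step 1. Define the machine.* It has a finite control and four stacks, called main, buffer, pending and budget. Initially, main holds $E(T)$ with its first entry on top, budget holds $d$ tokens, and the other stacks are empty. To *write* an entry is to push it on the buffer.

The first pass empties main. At an inward entry, the machine chooses to keep, relabel or delete the vertex, and the last two choices use a token. It writes the resulting label, if any, and pushes that label or a deletion mark on pending. At an outward entry, it pops pending and writes the corresponding outward entry, if any. It then moves the buffer back to main, which restores the order.

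In the second pass, the machine repeatedly chooses one of these moves:

- Use a token, write some $a\in\Sigma$, and push $a$ on pending.
- Pop a label $a$ from pending and write $a+m$.
- Move an inward entry from main to the buffer, and push $*$ on pending.
- Pop $*$ from pending, and move an outward entry from main to the buffer.
- If main and pending are empty, move the buffer back to main and accept.

An impossible choice causes rejection, and a halted machine keeps its configuration. Every run halts in $O(N)$ steps, and no stack exceeds height $M$.

The first pass performs arbitrary substitutions and deletions. Within the remaining budget, the second produces exactly the Euler strings from which its input is obtained by removing matched pairs. Hence the accepted outputs form $\mathcal B_d(T)$.

*Step 2. Simulate one step.* Put $g=\lceil k/7\rceil$ and $b=\lceil M/g\rceil$. Let $Q$ be a constant exceeding the numbers of states, stack symbols and choices. Code stack symbols by nonzero digits, with Euler entries coded by themselves. Store a stack $a_1a_2\cdots$, listed from the top, as $z=\sum_i a_iQ^{gb-i}$.

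The top is read by (2) and popped by removing the leading digit. Pushing $a$ is the map $z\mapsto z/Q+aQ^{gb-1}$. A configuration consists of five integers, and the initial configuration is an affine function of $E(T)$. A sequence of choices is stored as one more word. Each machine step is therefore a network of constant size.

*Step 3. Run $g$ segments.* Divide the time bound into $g$ equal segments of $O(N/g)$ steps. The random inputs supply:

- a word of choices for each segment;
- a starting configuration for each segment except the first;
- integers $y_1,\dots,y_{g-1}\in\{0,\dots,Q^b-1\}$.

These are $7g-6\le k$ numbers, and any remaining inputs are ignored. Simulate all segments side by side. Carry along the random inputs and the padded string $E(T)$, packed into $g$ words of $b$ digits. This takes width $O(g)$ and depth $O(N/g)$.

*Step 4. Verify the guesses.* Let $z$ be the final main stack of the last segment, and put
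$$y_g=z-\sum_{j<g}y_jQ^{b(g-j)}.$$
Let $V$ be the sum of the following non-negative terms:

- the $\ell_1$ distance between the end of each segment and the guessed start of the next;
- the absolute difference between the last state and the accepting state;
- $\sigma(-y_g)+\sigma(y_g-Q^b+1)$.

If two consecutive segments disagree, consider the first disagreement. Everything before it is a true run, so it is a disagreement between integer vectors. Hence $V\ge1$, whatever the later segments compute. If there is no disagreement, all terms are integers.

It follows that $\phi=\sigma(1-V)$ is always a bit. It equals 1 exactly when the segments form an accepting run whose padded output has the words $y_1,\dots,y_g$. Every accepting run arises from some input with $\phi=1$.

*Step 5. Unpack.* Select $y_1,\dots,y_g$ if $\phi=1$, and the words of $E(T)$ otherwise. Apply Lemma 2 to each word. The total size is $O(N+gb\log2b)=O(N\log(2N/k))$. ∎

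For Theorems 5 and 6, the random inputs encode a *script*. This is a list of $d$ instructions $(\tau,a,p,p')$ of bounded non-negative integers. The types $\tau=1,2,3$ denote substitution, deletion and insertion, and all other types are idle. Let $P$ and $P'$ be the sets of positions named by deletions and insertions, respectively. Consider the following conditions.

- **(V1)** Each non-idle instruction has $a\in\Sigma$ and $1\le p<p'\le M$. No position is named twice among the substitutions and deletions, and none is named twice among the insertions.
- **(V2)** Each substitution or deletion names a matched pair of $E(T)$.
- **(V3)** Every position in $P'$ is at most $2n-|P|+|P'|$.

When these hold, let $t$ be $E(T)$ after the substitutions. Let $v$ be $t$ with the positions in $P$ removed, padded with zeros. Form a string $u$ of length $M$ by putting $a,a+m$ at the positions $p,p'$ of each insertion, and filling the other positions with the entries of $v$ in order. The script is *valid* if, in addition:

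- **(V4)** Each insertion names a matched pair of $u$.

The results $u$ of the valid scripts are exactly the elements of $\mathcal B_d(T)$. Indeed, $v$ is an Euler string by (V2), and zeros occur only at the end of $u$ by (V3). Each height of $u$ is a height of $v$ plus the number of inserted pairs that are currently open. Thus $u$ is a balanced bracket string. By (V4), the inserted pairs belong to its matching, so its other matched pairs are those of $v$. All pairs therefore have consistent labels, and $u$ arises from $v$ by tree insertions. Conversely, the normal form in Section 2 gives a valid script for every element of $\mathcal B_d(T)$.

**Example 2.** Let $m=2$, $d=3$ and $E(T)=1,2,4,3$, omitting the padding. Deleting the pair $(1,4)$ gives $v=2,4$. Inserting label 2 at $(1,4)$ and label 1 at $(2,3)$ gives $u=2,1,3,4,2,4$, in which one new vertex is the parent of the other. The insertion pairs $(1,3)$ and $(2,4)$ would violate (V4).

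**Lemma 5.** *Let $db^2\le N$ and $W=\lceil M/b\rceil$, and store strings as $W$ words of $b$ digits in base $q$. There is a network of width $O(W)$ and depth $O(b+\log2d)$ that receives $E(T)$ and a script, and returns $u$ if the script is valid and $E(T)$ otherwise. For $b=1$, width $O(Nd)$ and constant depth also suffice.*

*Proof.* Note that $db\le W$. We use a constant number of stages, each of width $O(W)$ and depth $O(b+\log2d)$, so all earlier results can be carried along. Two zero words are appended to each string to avoid boundary cases.

*Step 1. Read and write short factors.* For a stored string, one scan per word finds its net change of height and its minimum relative height. Prefix sums then give the height before each word and the minimum height $\mu$ within it.

A *read* receives a position $\alpha$ and a length at most $b$. It returns $h_{\alpha-1}$ and the factor of that length starting at $\alpha$, as a word padded with zeros. Any number attached to the word containing $\alpha$ can be fetched by a lookup. The keys are the first positions of the words, and the values are the successive differences of the attached numbers. In this way, fetch that word, the next word, the first position and the preceding height. One scan then completes the read.

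A *write* receives a position, a factor of length at most $b$ and a sign in $\{-1,0,1\}$. It adds the signed factor entrywise to a string at that position. A lookup finds the first position $f$ of the word concerned. A scan splits the factor into two words aligned at $f$ and $f+b$. Multiplied by the sign, these become records with keys $f$ and $f+b$. A further lookup sums the records for each word of the string. Packing is linear, so simultaneous writes give the packed form of the entrywise sum.

We need two kinds of simultaneous requests.

- There may be $O(db)$ requests at arbitrary positions. Lemma 3 serves them within the stated bounds.
- There may be one request per word, within distance $2d$ of its first position. Divide the words into groups of $d$ consecutive words. The requests of one group involve a fixed range of $O(d)$ words, so Lemma 3 can be applied to each group separately. The writes of different groups are then added.

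*Step 2. Test $O(d)$ pairs for condition (1).* For each pair $(p,p')$, read $\eta=h_{p-1}$ and test $h_{p'}=\eta$. Test $h_i>\eta$ directly for those $i\in[p,p'-1]$ within distance $b$ of $p$ or $p'$.

Every other position of $[p,p'-1]$ lies in a word contained in this interval, that is, a word whose first position $f$ satisfies $p\le f\le p'-b$. Heights change by at most one per entry. So if the first violation of $h_i>\eta$ lies in such a word, that word has $\eta-b<\mu\le\eta$. Conversely, any such word with $\mu\le\eta$ contains a violation.

Give each word a record with key $(M+1)\mu+f$ and value 1. If $p\le p'-b$, then for each integer $\nu\in(\eta-b,\eta]$ count the keys in
$$[(M+1)\nu+p,\ (M+1)\nu+p'-b],$$
and require every count to be zero. All pairs together use $O(db)$ reads and queries.

*Step 3. Substitute.* For each substitution, read the two old entries. Write them with sign $-1$, and write $a,a+m$ with sign $+1$. This turns $E(T)$ into $t$.

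*Step 4. Delete and insert.* Let $S$ be $P$ or $P'$. Write $\gamma(i)=|\{p\in S:p<i\}|$, and let $\operatorname{end}(i)$ be the last position of the word containing $i$. Form the following triples, each consisting of a sign, an interval and a shift:

- $(+1,\ [f,\operatorname{end}(f)],\ \gamma(f))$ for the first position $f$ of each word;
- $(-1,\ [p,\operatorname{end}(p)],\ \gamma(p))$ and $(+1,\ [p+1,\operatorname{end}(p)],\ \gamma(p)+1)$ for each $p\in S$.

Their entries are obtained by lookups with $O(d)$ records or $O(d)$ queries. Instructions of other types contribute triples with sign 0.

Fix a position $i$, and consider the triples whose intervals contain it. Take the elements $p\le i$ of $S$ in the word of $i$ in increasing order. Each cancels the current shift and, unless $p=i$, replaces it by a shift larger by one. What remains is the single shift $\gamma(i)$ if $i\notin S$, and nothing if $i\in S$.

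For $S=P$, start from the zero string. For each triple with interval $I$ and shift $c$, read $t$ on $I$ and write it on $I-c$ with the sign of the triple. Each surviving entry $t_i$ is placed at $i-\gamma(i)$, so the result is $v$.

For $S=P'$, again start from the zero string, but read $v$ on $I-c$ and write it on $I$. The result is $v_{i-\gamma(i)}$ at each $i\notin P'$ and zero on $P'$. Writing the inserted labels gives $u$. All these requests are of the two kinds in Step 1.

*Step 5. Select the output.* Conditions (V1) and (V3) are tested by comparisons and by lookups that count how often a position is named. Conditions (V2) and (V4) are tested by Step 2.

All weights are integers, so every test returns a bit, even on an invalid script. Each test is correct whenever the preceding conditions hold. Their conjunction is therefore 1 exactly for valid scripts, and it selects between $u$ and $E(T)$.

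For $b=1$, every lookup above has $O(d)$ items on one side, and their total length is $O(N)$. The constant-depth version of Lemma 3 then gives width $O(Nd)$. ∎

**Proof of Theorem 5.** Put $b=\lceil(d/k)\log2d\rceil$. It suffices to achieve size $O(N\log2b)$. If $db^2>N$, then $N/k<b^3$, and Theorem 4 gives this bound. Assume therefore that $db^2\le N$, and put $W=\lceil M/b\rceil$.

*Step 1. Decode a script.* Let $\beta=\lceil M/(db)\rceil$. Then $\beta\ge2b\ge2$ and $M\le d\beta^2$. Hence $\ell=O(\log2d)$ digits in base $\beta$ can represent every integer from 0 to $\max\{M,m\}$.

Let each random input be a word of $\lceil4d/k\rceil\ell=O(b)$ digits in this base. Scan the $k$ inputs in parallel, and assemble consecutive groups of $\ell$ digits into the $4d$ entries of a script. Meanwhile, carry $E(T)$ as $W$ words, which are affine functions of its entries. This has depth $O(b)$ and width $O(k\beta+d+W)=O(W)$.

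*Step 2. Execute the script.* Apply Lemma 5. Since $b\ge\log2d$, the depth is $O(b)$. Steps 1 and 2 together use $O(Wb)=O(N)$ neurons, and their outputs are exactly the packed elements of $\mathcal B_d(T)$.

*Step 3. Unpack.* Applying Lemma 2 to the $W$ words takes $O(Wb\log2b)=O(N\log2b)$ neurons. ∎

**Proof of Theorem 6.** Use the base $\beta=\max\{M,m\}+1$, so that each script entry is one digit. Let each random input hold $\lceil4d/k\rceil$ digits. Scanning the inputs in parallel while carrying $E(T)$ takes depth $O(d/k)$ and width $O(kN)$, and hence size $O(Nd)$. The constant-depth version of Lemma 5 with $b=1$ completes the network. ∎
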